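# Approaching the information-theoretic limit of compressed sensing by chirp modulation: fast recovery of random sparse signals from random Fourier samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Puy, Vandergheynst, Gribonval and Wiaux proposed to multiply an analog signal by a linear chirp before sampling its Fourier transform uniformly at random. We show that this acquisition allows fast recovery with no logarithmic oversampling. We consider signals of large length $N$ with i.i.d. coefficients, $s$ of which are non-zero on average. The ratio $s/N$ is fixed, the amplitudes follow a known centered law satisfying a mild continuity condition, and the chirp enlarges the bandwidth by a factor $1+w$.

Firstly, for the Fourier sparsity basis, $m$ measurements give exact recovery with probability close to one at any fixed ratio $m/s>1+w$. The ratio $1$ is necessary in general, so this becomes optimal as $w\to0$. The algorithm converges geometrically and each step costs $O(N\log N)$ operations. Its error is proportional to the noise when the noise is small and independent of the sampling. Secondly, the same holds for $m/s>1+\max(w,1/w)$ in the Dirac basis, and in compactly supported wavelet bases of fixed depth if random phases are applied before the chirp. Finally, in these last two cases, any prescribed mean square accuracy is reached for $m/s>1+1/w$. The admissible noise level and the constant in the cost of the initialization do not depend on $N$, but we do not quantify them.

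## 1 Introduction

In this section, we recall the gap between $\ell_1$-minimization and the information-theoretic limit. We then review what is known about chirp modulation and summarize our results.

### 1.1 Limits of compressed sensing

An $s$-sparse vector of $\mathbb C^N$ can be recovered by $\ell_1$-minimization from $O(s\log N)$ random Fourier coefficients [2]. For random signals with $s/N$ fixed, the exact requirement is the Donoho–Tanner phase transition [3], recently established for Fourier measurements in [4]. For example, at $m=N/10$ one needs $m\approx3.8\,s$, and the ratio $m/s$ grows like $\log(N/s)$ for sparser signals.

Information theory asks for much less: robust recovery of random signals is possible at any ratio $m/s>1$ [5]. Efficient algorithms reach this limit with *spatially coupled* matrices [6, 7], whose entries are independent Gaussian variables with an engineered profile of variances. Such matrices have no fast multiplication and are hard to realize physically. Javanmard and Montanari [8] therefore proposed a Gabor sampling scheme for Fourier-sparse signals, and supported its optimality by simulations.

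### 1.2 Chirp modulation and mutual coherence

The spread spectrum technique of Puy et al. [1] modulates the signal before Fourier sampling. Its analog version uses a linear chirp, which occurs naturally in radio interferometry and can be produced in an MRI scanner.

The guarantee in [1] is $m\ge CN_w\mu_w^2\,s\log^4N$, where $N_w$ is the number of accessible frequencies and $\mu_w$ is a mutual coherence. From this viewpoint, the best a modulation can do is to restore the performance of an incoherent pair of bases. For Dirac-sparse signals, which are already incoherent with the measurements, the chirp even appears slightly harmful.

### 1.3 Main contributions and organization

We prove that the chirp has a second effect, which coherence does not detect. It shears the position-frequency plane, so that the lowest output frequencies depend only on one end of the coefficient vector. This end can be decoded first. Subtracting it exposes the next part, and the process runs through the whole signal. No seed measurements and no special sampling pattern are needed.

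For the random signals of Section 2.1, this gives exact and stable recovery in the Fourier basis at any ratio $m/s>1+w$. At the chirp rate $w=0.1$ used in [1], the threshold is $1.1\,s$ measurements, whatever the fixed density $s/N$. In the Dirac basis, the threshold obtained at $w=1$ is $2s$. The same holds for wavelets of fixed depth when the random modulation of [1] is also used. These results are asymptotic in $N$, and the decoder is not $\ell_1$-minimization.

Section 2 states the model and the theorems. Section 3 shows that a random sparse signal can be decoded locally from one band of its spectrum. Section 4 shows how the chirp gives access to such a band. Section 5 passes from approximate to exact recovery, and Section 6 concludes.

## 2 Compressed sensing by chirp modulation

In this section, we describe the acquisition and the signals, state the recovery results, and compare them with earlier work.

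### 2.1 Sensing model

Write $e(t)=\exp(2\pi\mathrm it)$, $I_n=\mathbb Z\cap[-n/2,n/2)$ and $F_n=(n^{-1/2}e(jk/n))_{j,k\in I_n}$. Fix a discrete chirp rate $w>0$, denoted $\bar w$ in [1], and let $M=\lceil(1+w)N\rceil$. The analog model of [1] is the $M\times N$ isometry

$$V=F_M^*\,\mathsf C\,U,\qquad U=F_MZF_N^*,\qquad \mathsf C=\operatorname{diag}\big(e(wNt^2/2M^2)\big)_{t\in I_M},$$

where $Z:\mathbb C^{I_N}\to\mathbb C^{I_M}$ is zero padding. We study three sensing matrices.

- **(F)** Fourier sparsity basis: $A=VF_N$.
- **(D)** Dirac sparsity basis: $A=V$.
- **(W)** Local sparsity basis with random phases: $A=VD\Psi$.

In case (W), $D=\operatorname{diag}(c)$, where the $c_j$ are independent, uniform on the unit circle, and known to the decoder. The matrix $\Psi$ is the $N$-periodization of a fixed unitary operator on $\ell_2(\mathbb Z)$. We assume that, for some fixed $b$ dividing $N$,

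$$\Psi_{j+b,k+b}=\Psi_{jk},\qquad \Psi_{jk}=0\ \text{ if }|j-k|>b.$$

Compactly supported orthonormal wavelets with a fixed number of levels are of this type, as are block and lapped orthogonal transforms.

A *Bernoulli($\rho$) set* contains each index independently with probability $\rho$. The coefficient vector $\alpha$ is independent of $c$ and has a Bernoulli($\rho$) support $S$. Its non-zero entries are independent with law $\nu$. We assume that $\nu$ has mean zero and variance at most one, and that for some $\beta\in(0,1]$,

$$\nu\{\zeta:|\zeta-\zeta_0|\le t\}\le C_\nu t^{2\beta}\qquad(\zeta_0\in\mathbb C,\ t>0).\tag{1}$$

This covers real and complex Gaussian amplitudes and the law used in the simulations of [1].

The sampled frequencies form a Bernoulli($p$) set $\Omega\subset I_M$. With $P_\Omega$ the associated coordinate projection, we observe

$$y=P_\Omega(A\alpha+\xi),\qquad\|\xi\|_2\le\sigma\sqrt N.\tag{2}$$

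The noise $\xi\in\mathbb C^M$ may depend on the signal, but $\Omega$ is independent of $(\alpha,c,\xi)$. The mean sparsity is $s=\rho N$ and the mean number of measurements is $m=pM$, so $m/s\to(1+w)p/\rho$.

The parameters $\rho,p\in(0,1)$, $w$, $\nu$ and $\Psi$ are fixed and known. The letter $C$ denotes constants independent of the dimension, and costs count arithmetic operations.

### 2.2 Recovery results

Set $p_*=\rho$ in case (F), and $p_*=\rho/w$ in cases (D) and (W).

**Theorem 1** (Exact and stable recovery). *Assume $p>\max(\rho,p_*)$, let $\eta\in(0,1)$, and put*

$$K=700\,p^{-1/2}(1-\rho/p)^{-3/2}.$$

*There exist $\sigma_0>0$, $N_0$ and a randomized algorithm with the following property for $N\ge N_0$ and $0\le\sigma\le\sigma_0$. Given $\Omega$, $\sigma$ and the data (2), it computes iterates $\alpha^{(0)},\alpha^{(1)},\dots$, each in $O(N\log N)$ operations, and with probability at least $1-\eta$,*

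$$\|\alpha^{(k)}-\alpha\|_2\le\max(2^{-k},K\sigma)\sqrt N\qquad\text{for all }k\ge0.$$

*In particular, without noise the iterates converge to $\alpha$ on this event.*

**Theorem 2** (Recovery to prescribed accuracy). *Assume $p>p_*$ and let $\epsilon>0$. There exist $\sigma_0>0$, $N_0$ and an estimator $\hat\alpha$, computed from $\Omega$ and (2) in $O(N\log N)$ operations, such that $\mathbb E\|\hat\alpha-\alpha\|_2^2\le\epsilon^2N$ whenever $N\ge N_0$ and $\sigma\le\sigma_0$.*

In terms of the limiting ratio $m/s$, the conditions read as follows.

| Case | Theorem 1 | Theorem 2 |
|---|---|---|
| (F) | $m/s>1+w$ | $m/s>1+w$ |
| (D), (W) | $m/s>1+\max(w,1/w)$ | $m/s>1+1/w$ |

Neither conclusion can hold in general below the ratio $1$. Indeed, for standard complex Gaussian amplitudes, even a decoder that knows $S$ has mean square error at least $\mathbb E(|S|-|\Omega|)=s-m$. Theorem 1 thus approaches the limit in case (F) as $w\to0$, and Theorem 2 approaches it in the other cases as $w\to\infty$.

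The constant $K$ is explicit. In contrast, $\sigma_0$, $N_0$ and the constant in the cost of $\hat\alpha$ and $\alpha^{(0)}$ come from qualitative arguments and may be very unfavorable.

### 2.3 Related work

The closest theorem is that of Donoho, Javanmard and Montanari [7], which proves the prediction of [6]. It controls the asymptotic mean square error of message passing for coupled Gaussian matrices and general i.i.d. priors. Takeuchi [10] treats coupled orthogonally invariant matrices. For coupled Gabor, Fourier and Hadamard operators, the evidence in [8, 9] is numerical. Case (F) of Theorem 1 attains the goal of [8] rigorously, with a different acquisition and decoder. Those works have the advantage of a practical decoder.

Prony's method and the peeling algorithm of [11] recover noiseless signals from $O(s)$ Fourier samples, but on specially designed sampling sets. We know of no earlier efficient and stable recovery result near $m=s$ for the acquisition of [1].

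Several ideas in the proofs are borrowed. The sequential decoding is modeled on erasure decoding of braided codes [12]. The use of Beurling's density theory for sparse super-resolution goes back to Donoho [13]. Using a fresh batch of samples at each iteration follows Gross [20]. Lemma 6 builds on the link between random Fourier submatrices and free projections, as in Farrell [17]. Its last step thins the support at random, a device also used in [4].

## 3 Recovery from a single band

In this section, we show that a band of relative width $\theta>\rho$ determines the signal. We then deduce that a sliding window estimator recovers it to any accuracy.

We first work on $\mathbb Z$, with $\alpha$ and $c$ extended to i.i.d. sequences. Put $z=D\Psi\alpha$, with the convention $D=\Psi=I$ and $b=1$ in cases (F) and (D). The entries of $z$ are uncorrelated and have variance at most one.

Let $\Gamma\subset\mathbb R/\mathbb Z$ be an arc of length $\theta\in(\rho,1)$, and let $B$ be the convolution with multiplier $1_\Gamma$. The entries of $Bz$ are defined in mean square. Fix $\theta'\in(\rho,\theta)$ and a smooth multiplier with values in $[0,1]$, supported in $\Gamma$ and equal to one on an arc of length $\theta'$. Let $\Phi$ be the corresponding convolution and set $G=\Phi D\Psi$.

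Then $G\alpha=\Phi Bz$ and $\|G\|\le1$. The entries of $G$ decay faster than any power away from the diagonal, uniformly in $c$. We write $G_T$ for the columns indexed by $T$.

### 3.1 Two estimates

**Lemma 1.** *Let $\zeta\in\mathbb C^k$, $k\le n$, have independent entries with law $\nu$. If a linear map $H$ has at least $r$ singular values $\ge\lambda$, then*

$$\mathbb P(\|H\zeta\|_2\le t\sqrt n)\le C^nt^{2\beta r}\qquad(0<t\le1),$$

*where $C$ depends only on $\lambda$ and $\nu$.*

*Proof.* Let $H_0$ be the $r\times k$ matrix with orthonormal rows given by the first $r$ right singular vectors. The event implies $\|H_0\zeta\|_2\le t\sqrt n/\lambda$. By the Cauchy–Binet formula, some $r\times r$ submatrix $H_1$ of $H_0$ has $|\det H_1|^2\ge2^{-n}$.

Condition on the other coordinates of $\zeta$. The remaining ones must lie in an ellipsoid $\{x:\|H_1x-x_0\|_2\le t\sqrt n/\lambda\}$. Tile $\mathbb C^r$ by cubes of side $t$. Since $\|H_1\|\le1$, the cubes meeting this ellipsoid lie in the ellipsoid of radius $t\sqrt n(\lambda^{-1}+\sqrt2)$, whose volume is at most

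$$2^n\frac{\pi^r}{r!}\big(t^2n(\lambda^{-1}+\sqrt2)^2\big)^r\le C^nt^{2r}.$$

There are thus at most $C^n$ such cubes. By (1), each has probability at most $(C_\nu t^{2\beta})^r$. ∎

Fix integers $r,\ell$ with $r/\ell<\theta'$ and $r\le\ell-2b$. For $n$ a multiple of $\ell$, cut $[n]=\{1,\dots,n\}$ into blocks of length $\ell$. A position is *interior* if it is not among the first $b$ or last $b$ of its block. A set $T\subset[n]$ is *regular* if it consists of exactly $r$ interior positions from each block.

**Lemma 2.** *For every $\kappa>0$ there is $\lambda>0$ such that, with probability tending to one as $n\to\infty$, every regular $T$ has the following property: at most $\kappa n$ of the $|T|$ singular values of $G_T$ are below $\lambda$.*

The proof relies on the Beurling–Kahane theorem [14]: if $E\subset\mathbb Z$ has upper uniform density less than $\theta'$, the exponentials with frequencies in $E$ form a Riesz sequence on any interval of length $\theta'$.

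*Proof.* Apply this theorem to one infinite set having $r$ points per block and containing a translate of every finite pattern of this kind. We obtain $\lambda_0\in(0,1]$ such that $\|\Phi v\|_2\ge\lambda_0\|v\|_2$ for every finitely supported $v$ with at most $r$ non-zero entries per block. This settles cases (F) and (D).

In case (W), the matrix $\Psi_T$ has orthonormal columns and is block diagonal with blocks of size $\ell\times r$. By Cauchy–Binet, some set of rows $E\subset[n]$ satisfies $|\det\Psi_{E,T}|\ge2^{-n/2}$. Such a set has $r$ points per block. Let the columns of $O$ be an orthonormal basis of the range of $\Phi_E$, and consider

$$f(c)=\det(O^*G_T)=\sum_{|E'|=|T|}\det(O^*\Phi_{E'})\det(\Psi_{E',T})\prod_{j\in E'}c_j.$$

This polynomial is affine in each variable, and its coefficient at $E$ has modulus at least $\lambda_0^n2^{-n/2}$. For all $a,a'\in\mathbb C$,

$$\mathbb E|a+a'c_1|^{-1/2}\le C\max(|a|,|a'|)^{-1/2}.$$

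Integrating one variable at a time, and keeping each time the part that contains the monomial $E$, gives $\mathbb E|f|^{-1/2}\le C^n$. By Markov's inequality and a union bound over at most $2^n$ sets, there is $C'$ such that $|f|\ge\exp(-C'n)$ for all regular $T$, with probability tending to one.

The singular values of $G_T$ are at most one and their product is at least $|f|$. Hence at most $C'n/\log(1/\lambda)$ of them are below $\lambda$. ∎

### 3.2 A band determines the signal

**Proposition 1.** *The sequence $\alpha$ is almost surely a measurable function of $(c,Bz)$.*

*Proof.* Let $\alpha'$ be a conditionally independent copy of $\alpha$ given $(c,G\alpha)$, with support $S'$. It suffices to show that $v=\alpha-\alpha'$ vanishes almost surely.

The law of $(c,\alpha,\alpha')$ is invariant under the shift by $b$, and $Gv=0$ almost surely. The pairs $(c,\alpha)$ and $(c,\alpha')$ are ergodic, so they keep their law in almost every ergodic component of the triple. We may therefore assume that the triple is ergodic. Conditional independence is not used again.

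Let $v^n$ be the restriction of $v$ to $[n]$. We have $Gv^n=-G(v-v^n)$. Bounding the left side on rows outside $[n]$ and the right side on rows inside, the decay of $G$ gives

$$\mathbb E\|Gv^n\|_2^2=O(1).\tag{3}$$

Let $\tau\ge\rho$ be the density of $S\cup S'$. Equality holds only if $S=S'$ almost surely. Below, all supports are intersected with $[n]$.

*A rank bound.* Let $\tau'<\min(\tau,\theta')$. We claim that for some $\lambda>0$ and infinitely many $n$,

$$\mathbb P\big(G_{S\cup S'}\text{ has at least }\tau'n\text{ singular values}\ge\lambda\big)\ge3/4.\tag{4}$$

Choose $\kappa>0$ with $\tau'+2\kappa<\min(\tau,\theta')$, and let $r=\lceil(\tau'+2\kappa)\ell\rceil$. If $\ell$ is a large multiple of $b$, the ergodic theorem shows that a block contains fewer than $r$ interior points of $S\cup S'$ with probability at most $\kappa/8$. With probability at least $7/8$, at most a fraction $\kappa$ of the blocks are deficient in this way. Some regular set then has at most $\kappa n$ points outside $S\cup S'$. Lemma 2 and interlacing give (4).

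*The case $\tau>\rho$ is impossible.* Take $\tau'>\rho$ in (4) and put $\gamma=(\tau'-\rho)/2$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $G_{S'}$. The matrices $\Pi G_S$ and $\Pi G_{S\cup S'}$ have the same non-zero singular values, and $\Pi G_S\alpha_S=\Pi Gv^n$. Also $|S'|/n\to\rho$. By (3) and (4), for any fixed $t>0$, the event

$$\Pi G_S\text{ has at least }\gamma n\text{ singular values}\ge\lambda,\qquad\|\Pi G_S\alpha_S\|_2\le t\sqrt n$$

has probability at least $3/4-o(1)$.

On the other hand, condition on $(c,S)$ and apply Lemma 1 to each of the $2^n$ candidates for $S'$. The probability is at most $(2Ct^{2\beta\gamma})^n$, which tends to zero for small $t$. This is a contradiction.

*The case $S=S'$.* Take $\tau'=\rho-\delta$ in (4), with $\delta>0$ small. Let $\Pi$ now project onto the right singular vectors of $G_S$ with singular value below $\lambda$, and replace it by zero if its rank exceeds $2\delta n$. By (4), this replacement occurs with probability at most $1/4+o(1)$. Otherwise $\|(I-\Pi)v^n\|_2\le\|Gv^n\|_2/\lambda$.

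The matrix $\Pi$ is a function of $(c,S)=(c,S')$. Hence $\mathbb E\|\Pi\alpha_S\|_2^2\le2\delta n$, and likewise for $\alpha'$. It follows that $\|\Pi v^n\|_2^2\le32\delta n$ with probability at least $3/4$. With (3), we get $\|v^n\|_2^2\le33\delta n$ with probability at least $1/2-o(1)$.

The ergodic theorem yields $b^{-1}\sum_{j=1}^b\mathbb E|v_j|^2\le33\delta$. As $\delta$ is arbitrary, $v=0$. ∎

### 3.3 Local estimators

We return to length $N$, with cyclic indices, and write $\|v\|_*=(N^{-1}\mathbb E\|v\|_2^2)^{1/2}$. From now on, $B$ denotes the circulant matrix with multiplier $1_\Gamma(k/N)$. Since $\mathbb Ezz^*\preceq I$, every deterministic matrix $X$ satisfies

$$\|Xz\|_*\le N^{-1/2}\|X\|_{\rm HS}.\tag{5}$$

A *local map* is a map of the form

$$g(v)_j=g_{j\bmod b}\big((c_{j+l},v_{j+l})_{|l|\le L}\big),$$

where $L$ is fixed and the $g_i$ are fixed continuous, compactly supported, piecewise linear functions. It is computed in $O(N)$ operations, and its Lipschitz constant on $\ell_2$ is bounded independently of $N$.

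**Corollary 1.** *For every $\epsilon>0$ there is a local map $g$ with $\limsup_N\|g(Bz)-z\|_*\le\epsilon$.*

*Proof.* On $\mathbb Z$, Proposition 1 and martingale convergence show that each $z_j$ is a mean square limit of functions of finite windows of $(c,Bz)$. These can in turn be approximated by functions $g_i$ of the required type.

To pass to length $N$, truncate the kernel of the infinite filter to $|l|\le L'$, and use the truncated filter in both models. By (5) and the Lipschitz property, the resulting errors vanish as $N\to\infty$ and then $L'\to\infty$. After truncation, the windows have the same law in both models for large $N$. ∎

## 4 Sequential decoding with a chirp

In this section, we first show that random samples suffice to interpolate the spectrum of a short signal. We then describe the shear produced by the chirp and combine these facts to prove Theorem 2.

We measure positions and frequencies from their lower ends. For an interval $J$, always intersected with $[0,1]$, let $T_J$ and $T'_J$ be the coordinate projections onto

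$$\{j\in I_N:j/N+\tfrac12\in J\}\qquad\text{and}\qquad\{t\in I_M:t/M+\tfrac12\in J\}.$$

Set $B_J=F_NT_JF_N^*$ and $\hat T_J=F_M^*T'_JF_M$. For an interval $\Delta\subset\mathbb R$, let $Q_\Delta$ project onto $\{a\in I_M:a/N+(1+w)/2\in\Delta\}$.

### 4.1 Interpolation from random samples

**Lemma 3.** *Let $J$ have length at most $p'<p$, and let $\epsilon>0$. For large $N$ there are cyclic band matrices $R_\Omega=R_\Omega P_\Omega$, with bandwidth and norm bounded independently of $N$ and $\Omega$, such that*

$$\mathbb E_\Omega\|(R_\Omega-I)\hat T_Jv\|_2^2\le\epsilon^2\|v\|_2^2\qquad(v\in\mathbb C^M).$$

*They can be formed and applied in $O(N)$ operations.*

*Proof.* Let $J_0$ be the closure of $J-\frac12$, and let $\Lambda\subset\mathbb Z$ be a Bernoulli($p$) set. Suppose a measure on $J_0$ annihilates $u\mapsto e(-lu)$ for all $l\in\Lambda$. Up to an exponential factor, its Fourier transform is an entire function bounded by $C\exp(\pi p'|\operatorname{Im}\zeta|)$ and vanishing on $\Lambda$.

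If this function is not zero, Jensen's formula bounds the number $n(t)$ of its zeros of modulus at most $t$ by

$$\int_1^Rn(t)\,\frac{dt}t\le2p'R+O(\log R).$$

But almost surely $n(t)\ge(2p-o(1))t$. The measure is thus zero, and these exponentials span a dense subspace of $C(J_0)$.

For each pattern $\Lambda\subset\{-L,\dots,L\}$, choose coefficients $\omega_l(\Lambda)$ minimizing the supremum on $J_0$ of $|\chi_\Lambda|$, where

$$\chi_\Lambda(u)=1-\sum_{l\in\Lambda}\omega_l(\Lambda)e(-lu).$$

By dominated convergence, $\mathbb E\sup_{J_0}|\chi_\Lambda|^2\le\epsilon^2$ for a Bernoulli($p$) pattern and some $L$. With $\Lambda_a=\{l:|l|\le L,\ a+l\in\Omega\}$, define

$$(R_\Omega v)_a=\sum_{l\in\Lambda_a}\omega_l(\Lambda_a)v_{a+l}.$$

The coefficients come from a finite table, which gives the bounds on norm and cost.

Write $\hat T_Jv=F_M^*f$, so that $f$ is supported where $t/M\in J_0$. The interpolation error at $a$ is $(F_M^*(\chi_{\Lambda_a}f))_a$, with $\chi_{\Lambda_a}$ evaluated at the points $t/M$. All the $\Lambda_a$ have the same law. By Parseval's identity, the expected squared error is $\mathbb E\|\chi_\Lambda f\|_2^2\le\epsilon^2\|v\|_2^2$. ∎

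### 4.2 Effect of the chirp in the position-frequency plane

Write $X\approx Y$ when $\|X-Y\|_{\rm HS}^2=o(N)$. This relation is preserved by multiplication with matrices of bounded norm.

**Lemma 4.** *For fixed intervals $J,J'\subset[0,1]$ and $\Delta\subset\mathbb R$,*

$$T_JB_{J'}\approx B_{J'}T_J,\qquad Q_\Delta\hat T_J\approx\hat T_JQ_\Delta,\qquad VT_J\approx\hat T_JV,\tag{6}$$

$$Q_{J'+wJ}\,VB_{J'}T_J\approx VB_{J'}T_J.\tag{7}$$

Relation (7) says that content at position $u$ and frequency $f$ appears at output frequency $f+wu$.

*Proof.* The matrices $B_{J'}$, $\hat T_J$ and $U$ are given by Dirichlet kernels. Their entries are $O(1/(1+d))$, where $d$ is the cyclic distance between row and column positions, in grid steps. Summing squares over pairs separated by an endpoint of an interval gives $O(\log N)$. This proves the first two relations and $UT_J\approx T'_JU$. The third follows because $\mathsf C$ commutes with $T'_J$.

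By (6), $VB_{J'}T_J\approx(F_M^*\mathsf CT'_JF_M)ZT_{J'}F_N^*$. The matrix in parentheses is the cyclic convolution with

$$\gamma_J(l)=\frac1M\sum_{t/M+1/2\in J}e\Big(\frac{wNt^2}{2M^2}-\frac{lt}M\Big),\qquad l\in I_M.\tag{8}$$

The derivative of the phase is $(N/M)(wt/M-l/N)$. It is monotone, and its modulus is at most $\frac12+\frac w{2(1+w)}<1$. If $l/N+w/2$ is at distance at least $\delta$ from $wJ$, this derivative stays a fixed distance from the integers. The Kusmin–Landau inequality [15, Theorem 2.1] bounds such a sum by a constant over that distance, so $\gamma_J(l)=O_\delta(1/N)$.

Consider a column $k$ with $k/N+\frac12$ in $J'$ and farther than $\delta$ from its endpoints. Its energy outside the output interval $J'+wJ$ is $O_\delta(1/N)$. There are at most $2\delta N+2$ other non-zero columns, each of norm at most one. Letting $N\to\infty$ and then $\delta\to0$ proves (7). ∎

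### 4.3 Proof of Theorem 2

Put $\tilde V=VF_N$ in case (F) and $\tilde V=V$ otherwise, so that $A\alpha=\tilde Vz$. It suffices to estimate $z$, since $\alpha$ is obtained from $z$ by a unitary map of cost $O(N)$.

Because $p>p_*$, we can choose $p'<p$ and $\theta\in(\rho,1)$ such that the step $h$ in the following table is positive.

| | Case (F) | Cases (D), (W) |
|---|---|---|
| $h$ | $w(p'-\theta)$ | $p'-\theta/w$ |
| $B$ | $F_N^*T_{[0,\theta]}F_N$ | $B_{[0,\theta]}$ |
| $Q$ | $Q_{(-\infty,\,u+wp']}$ | $Q_{(-\infty,\,w(u+p')]}$ |
| $J$ | $[0,p']$ | $[u,u+p']$ |

Here $u\in\{0,h,2h,\dots\}\cap[0,1)$ is the start of the current slice. In both cases, $B$ is the circulant projection on an arc of length $\theta$. Let $P=T_{[u,u+h)}$, $P^+=T_{[u,1]}$ and $P^-=I-P^+$. We claim that

$$Q\tilde VP^+\approx\hat T_JQ\tilde VP^+,\qquad Q\tilde VBP\approx\tilde VBP.\tag{9}$$

In cases (D) and (W), (7) gives $QVT_{(u+p',1]}\approx0$. Thus $QVP^+\approx QVT_JP^+$, and (6) moves $T_J$ to the left. The second relation follows from (7) because $\theta+w(u+h)=w(u+p')$.

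In case (F), $\tilde VP^+=VB_{[u,1]}F_N$, and (7) gives $QVB_{[u,1]}T_{(p',1]}\approx0$. We may thus insert $T_J$ and move it to the left by (6). Also $\tilde VBP\approx VB_{[u,u+h)}T_{[0,\theta]}F_N$, and $u+h+w\theta=u+wp'$. This proves (9).

We now show by induction over the finitely many slices that $P^-z$ can be estimated to any prescribed accuracy in $\|\cdot\|_*$, in $O(N\log N)$ operations, for $\sigma$ small and $N$ large. For $u=0$ there is nothing to estimate. Given an estimate $\hat z$ of $P^-z$, compute

$$\tilde y=PB\hat z+PB\tilde V^*R_\Omega Q(y-\tilde V\hat z),$$

where $R_\Omega$ is given by Lemma 3 with accuracy $\epsilon'$ and norm at most $K_0$. Let $d=P^-z-\hat z$. Since $R_\Omega=R_\Omega P_\Omega$ and $Q$ commutes with $P_\Omega$,

$$\tilde y-PBz=-PBd+PB\tilde V^*R_\Omega Q(\tilde Vd+\xi)+PB(\tilde V^*R_\Omega Q\tilde V-I)P^+z.$$

The adjoint of the second relation in (9) gives $PB\tilde V^*Q\tilde V\approx PB$. By the first relation and (5), the last term above therefore equals

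$$PB\tilde V^*(R_\Omega-I)\hat T_JQ\tilde VP^+z$$

up to $o(1)$ in $\|\cdot\|_*$. As $z$ is independent of $\Omega$, Lemma 3 yields

$$\|\tilde y-PBz\|_*\le(1+K_0)\|d\|_*+K_0\sigma+\epsilon'+o(1).$$

Take $g$ from Corollary 1 with accuracy $\epsilon''$ and Lipschitz constant $L_g$, and estimate $Pz$ by $Pg(\tilde y)$. The vectors $Pg(PBz)$ and $Pg(Bz)$ differ in a bounded number of bounded entries. Hence

$$\|Pg(\tilde y)-Pz\|_*\le\epsilon''+L_g\big((1+K_0)\|d\|_*+K_0\sigma+\epsilon'\big)+o(1).$$

Choose first $\epsilon''$, which fixes $L_g$. Choose next $\epsilon'$, which fixes $K_0$. Finally, use the induction hypothesis to make $\|d\|_*$ small, and decrease $\sigma_0$. Then $\hat z+Pg(\tilde y)$ estimates $(P^-+P)z$ to the prescribed accuracy. This step uses a bounded number of fast Fourier transforms and $O(N)$ other operations. ∎

## 5 Exact and stable recovery

In this section, we show that the sampled matrix is well conditioned on the support. We then refine the estimate of Theorem 2 to prove Theorem 1, and extend both theorems to images.

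### 5.1 Conditioning on the support

**Lemma 5.** *The matrix $A$ consists of $N$ columns of an $M\times M$ unitary matrix with entries $O(N^{-1/2}\log N)$. Moreover, $\sum_j|A_{aj}|^4\le C/N$ for every $a$. Both bounds are uniform in $c$.*

*Proof.* Van der Corput's second derivative test [15, Theorem 2.2] bounds an exponential sum of length $M$ with constant second derivative $\delta$ by $C(M\delta^{1/2}+\delta^{-1/2})$. Applied to (8), it shows that $F_M^*\mathsf CF_M$ has entries $O(N^{-1/2})$. This proves case (F). In all cases, the columns of this matrix indexed by $I_M\setminus I_N$ complete $A$ to a unitary matrix.

In case (D), the columns of $U$ have $\ell_1$ norm $O(\log N)$, which gives the entry bound. For the second bound, we use two classical facts [16, Chapters VII and X]:

- Partial Fourier sums are uniformly bounded on $L^4$ (M. Riesz).
- For trigonometric polynomials with $n$ consecutive frequencies, the $L^4$ norm is uniformly equivalent to the normalized $\ell_4$ norm on $n$ equispaced points (Marcinkiewicz–Zygmund).

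Up to the factor $\sqrt{M/N}$, the map $U^*$ interpolates from the fine grid, takes a partial sum, and samples on the coarse grid. It is thus bounded on $\ell_4$. Each column of $V^*$ is the image under $U^*$ of a vector whose entries have modulus $M^{-1/2}$, which proves the bound.

Case (W) follows from case (D), since $D\Psi$ has at most $2b+1$ non-zero entries in each row and column, each of modulus at most one. ∎

**Lemma 6.** *Let $W$ be an $M\times M$ unitary matrix with entries of modulus at most $M^{-1/2}\log^3M$. Let $S$ and $\Omega$ be independent Bernoulli sets with fixed parameters $0<\rho<p<1$. With probability tending to one, uniformly in $W$, every $x$ supported in $S$ satisfies*

$$\|P_\Omega Wx\|_2\ge\lambda(\rho,p)\|x\|_2,\qquad\lambda(\rho,p)=\tfrac1{14}\sqrt p\,(1-\rho/p)^{3/2}.$$

We first show that, on a slightly larger support, the badly conditioned directions are spread over many coordinates. Deleting coordinates at random then removes them.

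*Proof.* Let $\rho_1=(\rho+p)/2$. Obtain $S$ from a Bernoulli($\rho_1$) set $S_1$ by deleting each point with probability $r=1-\rho/\rho_1$. Put

$$P=P_{S_1},\quad H=W^*(I-P_\Omega)W,\quad\mathring P=P-\rho_1I,\quad\mathring H=H-(1-p)I.$$

Let $k=O(\log\log M)$, and let $X_i=(\mathring H\mathring P)^{i-1}\mathring H$ for $1\le i\le k$.

*Diagonal entries of $X_i$.* We have $\mathring H=W^*(pI-P_\Omega)W$. So $(X_i)_{jj}$ is a sum over $2i-1$ indices. Each term is a product of $2i$ entries of $W$ or $W^*$ and of $2i-1$ centered indicators.

The expansion of $\mathbb E|(X_i)_{jj}|^4$ has $n=8i-4$ indices, and a term vanishes unless each indicator in it occurs at least twice. At most $n^nM^{n/2}$ terms remain, so

$$\mathbb E|(X_i)_{jj}|^4\le n^nM^{4i-2}(M^{-1/2}\log^3M)^{8i}=M^{-2+o(1)}.$$

With probability tending to one, $|(X_i)_{jj}|\le M^{-1/8}$ for all $i\le k$ and all $j$.

*Comparison with free projections.* Expand $(PHP)^k$ and reduce it with the quadratic identities satisfied by $\mathring P$ and $\mathring H$. This gives

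$$(PHP)^k=a_0I+a_1\mathring P+\sum_Ya_YY,\qquad\sum_Y|a_Y|\le3^{2k+1},$$

where each $Y$ is some $X_i$, possibly multiplied by $\mathring P$ on either side. The coefficients depend only on $k$, $\rho_1$ and $p$.

The same identity holds for free projections $\mathsf p,\mathsf h$ with normalized traces $\rho_1$ and $1-p$. As these traces have sum less than one, the law of two free projections [18, Section 3.6] gives

$$\|\mathsf{php}\|=\kappa:=1-\big(\sqrt{p(1-\rho_1)}-\sqrt{\rho_1(1-p)}\big)^2\le1-\frac{(p-\rho)^2}{16p}.$$

Multiply the identity by $\mathsf p$ and take the trace. The terms $Y$ vanish by freeness, so $a_0+a_1(1-\rho_1)\le\kappa^k$. Consequently, for all $j\in S_1$,

$$((PHP)^k)_{jj}\le\kappa^k+3^{2k+1}M^{-1/8}.$$

Let $\Pi$ be the spectral projection of $PHP$ on $[\kappa',1]$, where $\kappa'=(1+\kappa)/2$. Then $\Pi\preceq(PHP/\kappa')^k$. Taking for $k$ a large multiple of $\log\log M$ gives $\max_j\Pi_{jj}\le(\log M)^{-2}$.

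*Deletion.* Let $E=S_1\setminus S$ and condition on $(S_1,\Omega)$. The matrix $\Pi P_E\Pi$ has mean $r\Pi$. It is a sum of independent positive matrices of norm at most $(\log M)^{-2}$. By the matrix Chernoff inequality [19], $\Pi P_E\Pi\succeq(r/2)\Pi$ except with probability $M\exp(-r\log^2M/8)$.

If $x$ is supported in $S$, then $P_Ex=0$, so $\sqrt{r/2}\,\|\Pi x\|_2\le\|P_E\Pi x\|_2\le\|(I-\Pi)x\|_2$. Therefore

$$\|P_\Omega Wx\|_2^2\ge(1-\kappa')\|(I-\Pi)x\|_2^2\ge\frac{(1-\kappa')r}3\|x\|_2^2\ge\frac{(p-\rho)^3}{192p^2}\|x\|_2^2,$$

where we used $r\ge(p-\rho)/2p$. ∎

### 5.2 Proof of Theorem 1

**Splitting the samples.** Put $\delta=1/K$. Since $48\cdot14<700$, we can choose $p_0\in(\max(\rho,p_*),p)$ so close to $p$ that $\lambda:=\lambda(\rho,p_0)\ge48\delta$. Choose $p_k=p_1/k^2$ for $k\ge1$ such that $\prod_{k\ge0}(1-p_k)=1-p$.

Then $\Omega$ has the law of a union of independent Bernoulli($p_k$) sets $\Omega_k$. The decoder draws these sets one at a time from their conditional law given $\Omega$. They are jointly independent of $(\alpha,c,\xi)$. By Lemmas 5 and 6, with $S$ extended at random to the additional columns, with probability tending to one,

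$$\|P_{\Omega_0}Ax\|_2\ge\lambda\|x\|_2\qquad\text{for all }x\text{ supported in }S.\tag{10}$$

Let $\epsilon_k=2^{-k}\epsilon_0$, with $\epsilon_0\le1$ fixed below. Theorem 2 applied to $\Omega_0$ and Markov's inequality give $\alpha^{(0)}$ with $\|\alpha^{(0)}-\alpha\|_2\le\epsilon_0\sqrt N$, except with probability $\eta/3$. This determines $\sigma_0$.

**The iteration.** At step $k\ge1$, write $\epsilon=\epsilon_{k-1}$. If $\epsilon<K\sigma$, keep the previous iterate. Otherwise put $t=\epsilon^{1-\beta/4}$ and compute

$$r=\alpha^{(k-1)}+p_k^{-1}A^*P_{\Omega_k}(y-A\alpha^{(k-1)}).$$

Define the convex set

$$\mathcal C=\{x:\ x_j=0\text{ if }|r_j|\le2t,\quad|x_j|\le2|r_j|\text{ otherwise}\}.$$

Starting from the projection of $\alpha^{(k-1)}$ onto $\mathcal C$, run $L=\lceil K^2\rceil$ projected gradient steps of size one for $\frac12\|P_{\Omega_0}(y-Ax)\|_2^2$ on $\mathcal C$. The result is $\alpha^{(k)}$. The cost is $O(N\log N)$.

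**The exceptional events.** Suppose that $\|\alpha^{(k-1)}-\alpha\|_2\le\epsilon\sqrt N$ and $\sigma\le\delta\epsilon$. The vector $v=A(\alpha-\alpha^{(k-1)})+\xi$ is independent of $\Omega_k$ and has norm at most $2\epsilon\sqrt N$. We have

$$r=\alpha+A^*\xi+f,\qquad f=A^*(p_k^{-1}P_{\Omega_k}-I)v.$$

Each $f_j$ is a sum of independent centered variables. The Cauchy–Schwarz inequality and Lemma 5 give

$$\mathbb E_{\Omega_k}\|f\|_4^4\le3p_k^{-4}\sum_j\Big(\sum_a|A_{aj}|^2|v_a|^2\Big)^2\le Cp_k^{-4}\frac{\|v\|_2^4}N\le Ck^8\epsilon^4N.$$

Hence $\mathbb E_{\Omega_k}\|f1_{|f|>t}\|_2^2\le Ck^8\epsilon^{2+\beta/2}N$. Also, by (1), the unconditional expectation of $\|\alpha1_{|\alpha|\le6t}\|_2^2$ is at most $Ct^{2+2\beta}N\le C\epsilon^{2+\beta}N$.

Put $\mu=\delta\epsilon\sqrt N$. By Markov's inequality, the probability that our supposition holds and one of the bounds

$$\|f1_{|f|>t}\|_2\le\mu,\qquad\|\alpha1_{|\alpha|\le6t}\|_2\le\mu\tag{11}$$

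fails is at most $Ck^8\epsilon_{k-1}^{\beta/2}$. Here $C$ does not depend on $\epsilon_0$. We fix $\epsilon_0$ so that the sum over $k$ is at most $\eta/3$.

**The error is halved.** Assume (10) and (11). With $d=A^*\xi+f1_{|f|>t}$, we have $\|d\|_2\le2\mu$ and $|r_j-\alpha_j|\le t+|d_j|$.

If $j\notin S$ and $|r_j|>2t$, then $|r_j|\le2|d_j|$. Thus

$$\|x_{S^c}\|_2\le4\|d\|_2\le8\mu\qquad\text{for all }x\in\mathcal C.\tag{12}$$

Let $\bar\alpha$ be the projection of $\alpha$ onto $\mathcal C$. If $|r_j|>2t$, then $|\alpha_j|\le2|r_j|+|d_j|$, so $|\alpha_j-\bar\alpha_j|\le|d_j|$. If $|r_j|\le2t$, then $|\alpha_j|\le3t+|d_j|$, so either $|\alpha_j|\le6t$ or $|\alpha_j|\le2|d_j|$. It follows that $\|\alpha-\bar\alpha\|_2\le2\|d\|_2+\mu\le5\mu$.

For a convex function $\varphi$ with 1-Lipschitz gradient, the projected gradient iterates satisfy $\varphi(x^L)\le\varphi(x)+\|x^0-x\|_2^2/2L$ for every feasible $x$ [21]. We take $x=\bar\alpha$. Projections are non-expansive, so $\|x^0-\bar\alpha\|_2\le\epsilon\sqrt N$, and

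$$\|P_{\Omega_0}(y-A\alpha^{(k)})\|_2\le\|\xi\|_2+\|\alpha-\bar\alpha\|_2+\epsilon\sqrt{N/L}\le7\mu.$$

Hence $\|P_{\Omega_0}A(\alpha^{(k)}-\alpha)\|_2\le8\mu$. Splitting the error between $S$ and $S^c$, and using (10) and (12),

$$\|\alpha^{(k)}-\alpha\|_2\le\frac{16\mu}\lambda+8\mu\le\frac{24\delta}\lambda\,\epsilon\sqrt N\le\epsilon_k\sqrt N.$$

By induction, with probability at least $1-\eta$ for large $N$, the error is at most $\epsilon_k\sqrt N$ up to the first $k$ with $\epsilon_k<K\sigma$. It does not change afterwards. ∎

### 5.3 Images

The two-dimensional chirp used for imaging in [1] is separable, so its sensing matrix is $A\otimes A$.

**Corollary 2.** *In cases (F) and (D), Theorems 1 and 2 hold for $N\times N$ arrays of i.i.d. coefficients as in Section 2.1, the matrix $A\otimes A$, and a Bernoulli($p$) subset of $I_M^2$. The conditions on $p$ are unchanged, and $N^2$ replaces $N$ in norms and costs. In particular, exact and stable recovery holds for $m/s>(1+w)^2$ in case (F), and for $m/s>4$ in case (D) with $w=1$.*

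*Proof.* In Section 4.3, replace $\tilde V$ by $\tilde V\otimes\tilde V$, and tensor $P,P^\pm,B,Q,\hat T_J$ with the identity. The relations (9) then hold with squared Hilbert–Schmidt error $o(N^2)$. Apply $R_\Omega$ and $g$ separately on each line parallel to the first axis. Summing Lemma 3 and Corollary 1 over the lines gives the same estimates.

By Lemma 5, the tensor product has a unitary completion with entries $O(N^{-1}\log^2N)$, and the fourth powers in each row of $A\otimes A$ sum to $O(N^{-2})$. Lemma 6 and Section 5.2 therefore apply in dimension $N^2$. ∎

## 6 Conclusion

A linear chirp does more than reduce coherence: it makes uniformly random Fourier samples decodable in sequence. For random sparse signals of fixed density and known amplitude law, we obtained exact and stable recovery in the Fourier basis at every ratio $m/s>1+w$, with $O(N\log N)$ operations per iteration. For the Dirac basis, and for wavelets of fixed depth with random phases, we obtained exact recovery above $1+\max(w,1/w)$ and recovery to any prescribed accuracy above $1+1/w$.

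Three questions remain open. We have not proved exact recovery down to $1+1/w$ when $w>1$, because Lemma 6 requires $p>\rho$. We do not know whether the random phases are needed for wavelets. Finally, use at realistic image sizes would require a quantitative and practical replacement for the local estimators of Section 3.
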